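# Frequency-weighted $\mathcal H_2$ model reduction within $1+\varepsilon$ of the global optimum at nearly linear order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare a computable stable reduced model with the *best* stable model of order $r$ in a weighted-$\mathcal H_2$ norm. For a single-input system and an arbitrary stable rational weight, a deterministic algorithm attains $1+\varepsilon$ times the optimal error, up to a normalized additive tolerance $2^{-L}$, with order $r\varepsilon^{-4}\operatorname{polylog}(rL/\varepsilon)$. This order does not depend on the system or the weight. The result extends to $m$ inputs and $p$ outputs if the weight has full row rank and condition number at most $\kappa$ at each frequency where it is nonzero. The order then acquires a factor $\min(m,p)\operatorname{polylog}(\kappa)$. The algorithm uses polynomially many exact real-number operations, including root finding and quantile computation. The main tool is a supermodularity property of weighted Hankel operators, which turns the enforcement of stability into a submodular covering problem.

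*Keywords:* frequency weighting, $\mathcal H_2$ model reduction, stability, global optimality, submodularity.

## 1. Introduction

Let
$$\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf B\mathbf u,\qquad \mathbf y=\mathbf C\mathbf x+\mathbf D\mathbf u$$
be an asymptotically stable real system with $n$ states, $m$ inputs, $p$ outputs and transfer function $G$. Let $W\not\equiv0$ be a stable real $m\times m_w$ shaping filter of order $n_w$, with $GW$ strictly proper. The smallest weighted error available with $r$ states is
$$e_r=\inf\{\|(G-G_r)W\|_{\mathcal H_2}: G_r\text{ stable},\ \operatorname{ord}G_r\le r\}.\tag{1}$$

First-order conditions for (1) were given by Halevi [10]. Breiten, Beattie and Gugercin [3], extending [1], expressed them as interpolation conditions on $\mathfrak F[G]$, the stable part of $G(s)W(s)W(-s)^T$. Their algorithm NOWI satisfies these conditions approximately, and later projection methods have the same aim [16]. Since (1) is nonconvex, a small residual in these conditions does not compare the error with $e_r$. Weighted balanced truncation [6] does not supply such a comparison either. For the related $\mathcal H_\infty$ problem, exact minimization is NP-hard [9], and recent weighted methods remain local [15]. We know of no published method for (1) with a global guarantee that is uniform in the weight.

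Stability is the central obstacle. The quasi-convex relaxation of Sou, Megretski and Daniel [14] first computes an approximant with unstable poles and then recovers a stable one. Without a weight, discarding the antistable part costs a factor that depends only on the order. With a weight there is no such bound, because the stable and antistable parts may nearly cancel wherever $W$ is large. Extra poles in the stop bands can repair this, but the weight may have far more stop bands than the model has states.

We show that a nearly linear number of poles nevertheless suffices to come within $1+\varepsilon$ of $e_r$, up to an exponentially small additive tolerance, and that these poles can be found efficiently. The weight enters the order bound only through
$$\kappa=\sup_{W(i\omega)\ne0}\frac{\sigma_1(W(i\omega))}{\sigma_m(W(i\omega))},$$
which we assume finite. This ratio compares directions at a *single* frequency. It equals $1$ for every single-input problem and every scalar weight $w(s)I$, whatever the order, dynamic range or imaginary-axis zeros of the weight.

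Section 2 states the result and constructs an accurate approximant that may be unstable. Section 3 proves the supermodularity property and stabilizes this approximant, with a polynomial loss in accuracy. Section 4 reduces that loss to $1+\varepsilon$ and assembles the algorithm. Section 5 concludes.

## 2. Globally near-optimal approximation in a weighted-$\mathcal H_2$ norm

An *operation* will mean an exact arithmetic operation or comparison, an evaluation of an elementary function, the computation of the roots of a polynomial, or the computation of a quantile of a given rational density on the unit circle. The letter $C$ denotes absolute constants.

**Theorem 1.** *Let $G$ and $W$ be as above, with $\kappa<\infty$ given, and put $M=\sup_\omega\|(1+i\omega)G(i\omega)W(i\omega)\|_F$. For integers $r,L\ge1$ and $0<\varepsilon\le1$, a deterministic algorithm returns a stable real model $\widetilde G$ with*
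$$\|(G-\widetilde G)W\|_{\mathcal H_2}\le(1+\varepsilon)e_r+2^{-L}M,$$
$$\operatorname{ord}\widetilde G\le C\min(m,p)\,\frac r{\varepsilon^4}\,\log^C\frac{64\kappa rL}{\varepsilon}.$$
*The number of operations is polynomial in $n,n_w,m,m_w,p,r,L,1/\varepsilon$ and $\log\kappa$. Moreover, $\mathfrak F[\widetilde G](-\lambda)=\mathfrak F[G](-\lambda)$ at every pole $\lambda$ of $\widetilde G$.*

The order thus depends only doubly logarithmically on the additive tolerance. Throughout, we normalize $M=1$, put $\ell=\log(64\kappa rL/\varepsilon)$, and write $\widetilde O(x)$ for a quantity bounded by $C\ell^Cx$.

### 2.1. Transfer to the unit disc

If $W(\infty)\ne0$, then $W(\infty)$ has rank $m$, so $G$ and all models with finite error are strictly proper. In that case we replace $(G,W)$ by $((s+1)G,\,W/(s+1))$ and divide the final model by $s+1$. This does not increase $e_r$, and it adds one to the degree of the final common denominator. So we may assume that $W$ is strictly proper.

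Put $z=(1-s)/(1+s)$ and $\widehat W=(1+s)W/\sqrt2$. Stable models are now rational functions without poles in the closed disc $\overline{\mathbb D}$. Let $|\cdot|$ be the Frobenius norm and $\nu_w$ the harmonic measure of $w\in\mathbb D$ on the circle $\mathbb T$. The weighted norm is
$$\|F\|^2=\int|F\widehat W|^2\,d\nu_0 .$$
The $L^2$ norm for the finite measure $d\mu=\sigma_1(\widehat W)^2d\nu_0$ satisfies
$$\|F\|\le\|F\|_\mu\le\kappa\|F\|.$$

For a finite multiset $Q\subset\mathbb D$, define
$$\pi_Q=\prod_{w\in Q}(1-\bar wz),\qquad b_w=\frac{z-w}{1-\bar wz},\qquad B_Q=\prod_{w\in Q}b_w,$$
$$\mathcal V_Q=\{P/\pi_Q:\deg P\le|Q|\}.$$
Thus $\mathcal V_Q$ consists of the rational functions whose poles, with multiplicity, are among the points $1/\bar w$, $w\in Q$. A matrix function belongs to $\mathcal V_Q$ if its entries do. Addition of multisets adds multiplicities. We have $\mathcal V_Q\mathcal V_Y\subset\mathcal V_{Q+Y}$, and $f\in\mathcal V_Q$ implies that $B_Q\bar f$ agrees on $\mathbb T$ with an element of $\mathcal V_Q$. Set
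$$\mathcal E(Q)=\min_{R\in\mathcal V_Q}\|G-R\|.$$
A *Schur function* is analytic in $\mathbb D$ and bounded there by one.

The analysis uses a reference model whose poles are not too close to $\mathbb T$. Let $\delta=4^{-L}/(16r^2)$. For $a\in\mathbb D$, the function
$$\frac{(1-\delta)(1-\bar az)}{1-(1-\delta)\bar az}=1-\frac{\delta}{1-(1-\delta)\bar az}$$
is Schur and lies within $\sqrt\delta$ of $1$ in $L^2(\nu_0)$. Suppose $G_r\in\mathcal V_Q$ with $|Q|=r$, and let $t$ be the product of these functions over $a\in Q$. Then $tG_r\in\mathcal V_{(1-\delta)Q}$ and
$$\|G-tG_r\|\le\|t(G-G_r)\|+\|(1-t)G\|\le\|G-G_r\|+r\sqrt\delta .$$
We may therefore fix $G_*\in\mathcal V_{\mathcal A}$ with
$$|\mathcal A|=r,\qquad \max_{a\in\mathcal A}|a|<1-\delta,\qquad \gamma_*:=\|G-G_*\|\le e_r+2^{-L}/3.\tag{2}$$
The algorithm never uses $G_*$, and it generates only finitely many points. After a small perturbation, we may assume that the elements of $\mathcal A$ are distinct, nonzero and different from all these points.

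### 2.2. Cancelling unknown poles

Write $d_w(x,y)=|b_w(x)-b_w(y)|$. We say that $w$ *separates* $a\in\mathbb D$ from $\zeta\in\mathbb T$ if $d_w(a,\zeta)\ge1/4$.

**Lemma 2.** *For each $a\in\mathcal A$, let $Y_a\subset\mathbb D\setminus\mathcal A$ be finite. Let $Y=k\sum_aY_a$, with $k$ a positive integer. There is a scalar rational function $v$ such that:*

a. *$|v|\le1$ on $\mathbb T$, and $B_Yv\in\mathcal V_{4Y}$;*

b. *$B_YvF\in\mathcal V_{Q+4Y}$ whenever $F\in\mathcal V_{Q+\mathcal A}$;*

c. *$|1-v(\zeta)|\le2re^{-k/64}$ if every $a$ is separated from $\zeta$ by a point of $Y_a$.*

**Proof.** Put
$$t_a=\prod_{w\in Y_a}\Big(\frac{1+\overline{b_w(a)}\,b_w}{2}\Big)^k\in\mathcal V_{kY_a},\qquad v=\prod_a(1-t_a^2)(1-|t_a|^2)\quad\text{on }\mathbb T.$$
For $|y|=1$ and $|\alpha|\le1$ we have $|1+\bar\alpha y|^2\le4-|y-\alpha|^2$. Hence $|t_a|\le1$, and $|t_a(\zeta)|^2\le e^{-k/64}$ under the hypothesis of (c). The factor of $v$ indexed by $a$ has modulus at most $1-|t_a|^4$, and it differs from $1$ by at most $2|t_a|^2$. Its product with $B_{kY_a}$ lies in $\mathcal V_{4kY_a}$. This gives (a) and (c).

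Since $t_a(1/\bar a)=1$, the numerator of $B_Yv$ is divisible by $\pi_{\mathcal A}$. This gives (b). $\square$

Fix $k_0=\lceil64\log4r\rceil$. For $k=k_0$, part (c) yields $|v(\zeta)|\ge1/2$.

The separating points will come from *arc trees*. The two nodes of level one are half-open arcs that partition $\mathbb T$. Every nonleaf arc $I$ is cut at an interior point into two children. The *normal coordinate* of $I$ is the automorphism of $\mathbb D$ taking the endpoints of $I$ to $e^{\pm i\pi/3}$ and the cut point to $-1$. The *center* $c_I$ is the point taken to $0$. In a *quantile tree* of height $h$ for a measure, all leaves have level $h$, and the arcs of each level have equal measure.

Let $D_I$ be the open part of $\mathbb D$ between $I$ and the hyperbolic geodesic joining its endpoints. In the normal coordinate,
$$w\notin D_I\quad\Longrightarrow\quad\operatorname{Re}w\ge2-\sqrt3>1/4.\tag{3}$$

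Each $a\in\mathcal A$ is declared *active* at both arcs of level one. It is active at a child $I'$ of $I$ if it is active at $I$ and $\inf_{\zeta\in I'}d_{c_I}(a,\zeta)<1/4$. Let $n_I$ count the points active at $I$.

**Lemma 3.** *In an arc tree of height at most $h$, the sum of the $n_I$ over any level is at most $2rh$. Hence $\sum_In_I\le2rh^2$. If $a$ is not active at the leaf containing $\zeta$, then $a$ is active at some nonleaf $I\ni\zeta$ whose center separates $a$ from $\zeta$.*

**Proof.** Suppose $a\notin D_I$, and use the normal coordinate of $I$. By (3), points of $I$ within $1/4$ of $a$ have positive real part. Two such points in different children would be at least $\sqrt3$ apart. So $a$ is active at no more than one child of $I$.

The sets $D_I$ of a given level are disjoint. The number of arcs at which $a$ is active therefore grows by at most one per level, which proves the counts. For the last assertion, take the smallest arc containing $\zeta$ at which $a$ is active. $\square$

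### 2.3. An approximant without the stability constraint

**Proposition 4.** *One can compute multisets $Y\subset Q_1$ of size $\widetilde O(r)$ and a rational function $R$ such that*
$$B_YR\in\mathcal V_{Q_1},\qquad \|G-R\|\le\widetilde O(\sqrt r)\,\gamma_*.$$

**Proof.** For a multiset $Q$, consider the quadratic form
$$f\mapsto\min_{P\in\mathcal V_Q}\|fG-P\|^2$$
on scalar functions $f\in\mathcal V_Q$. This is a linearized residual of the kind used in [13]. If the form is singular, then $G$ itself lies in a space $\mathcal V_{Q_1}$ with $|Q_1|=|Q|$, and we stop with $R=G$ and $Y=\emptyset$. Otherwise choose a basis $f_i$ orthonormal for the form, let $P_i$ be the corresponding minimizers, and put
$$R_Q=\frac{\sum_i\bar f_iP_i}{\sum_i|f_i|^2}\quad\text{on }\mathbb T.$$
The numerator and denominator of $R_Q$ can be taken to be polynomials of degree at most $2|Q|$, the latter scalar and without zeros on $\mathbb T$. So $R_Q$ has the required form with $|Q_1|=2|Q|$. Let $\zeta_Q$ minimize $\sum|f_i|^2$ on $\mathbb T$. The Cauchy–Schwarz inequality gives
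$$\|G-R_Q\|^2\le\frac{|Q|+1}{\sum_i|f_i(\zeta_Q)|^2}.\tag{4}$$

We maintain a partition of $\mathbb T$ into dyadic arcs, initially eight equal ones, and perform $N=\lceil Cr\log(1/\delta)\rceil$ rounds. A round proceeds as follows.

1. Build a balanced arc tree over the partition. Cut each arc of the partition at its midpoint to form the leaves.
2. Start with $Q=\emptyset$ and take $2rh^2+1$ steps. At each step, record $R_Q$ and $\zeta_Q$. Then *visit* every nonleaf $I\ni\zeta_Q$, adding $4k_0$ copies of $c_I$ to $Q$.
3. Bisect the arcs of the partition that contain a point recorded in this round.

The partition never has more than $8+N(2rh^2+1)$ arcs. We can thus fix $h=O(\ell)$ in advance so that it bounds the height of every tree. In particular, $|Q|=\widetilde O(r)$ throughout.

Call a step *successful* if no point is active at the leaf containing $\zeta_Q$, and each nonleaf $I\ni\zeta_Q$ has already been visited at least $n_I$ times in this round. At such a step, let $Y_a$ consist of the centers of the arcs containing $\zeta_Q$ at which $a$ is active. Lemmas 2 and 3 give $g\in\mathcal V_Q$ with
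$$|g|\le1,\qquad |g(\zeta_Q)|\ge1/2,\qquad gG_*\in\mathcal V_Q.$$
The quadratic form is at most $\gamma_*^2$ at $g$. Hence $\sum|f_i(\zeta_Q)|^2\ge1/(4\gamma_*^2)$, and (4) gives the desired bound.

At most $\sum n_I\le2rh^2$ steps of a round can fail for lack of visits. A round without success therefore bisects a dyadic arc $I$ at one of whose halves some $a$ is active.

This forces $\operatorname{dist}(a,I)\le C|I|$. To see it, rotate the midpoint of $I$ to $-1$. The normal coordinate is then $y=(z+t)/(1+tz)$, with $1-t$ comparable to $|I|$, and
$$1-y=\frac{(1-t)(1-z)}{1+tz}.$$
Points farther than $C|I|$ from $I$ have $|1-y|\le1/2$. They lie at distance at least $1/2$ from both children.

By (2), only $O(r\log(1/\delta))$ dyadic arcs satisfy $\operatorname{dist}(a,I)\le C|I|$ for some $a$. Each is bisected at most once, so some round succeeds. We return the recorded $R_Q$ of least error. $\square$

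## 3. Stabilization as a covering problem

Let $\Pi_-$ be the projection onto negative Fourier modes. If $V$ is a scalar outer rational function, then $R-V\Pi_-(R/V)$ is stable. Corrections of this type occur in weighted Hankel-norm approximation [12] and in stable interpolation with a degree constraint [11]. Our task is to choose $V$ of low degree so that the correction is small.

### 3.1. Supermodularity of Hankel operators

For a bounded matrix function $\varphi$ on $\mathbb T$, let $\Gamma_\varphi f=\Pi_-(\varphi f)$, where $f$ ranges over the scalar Hardy space $H^2$. If $B_Y\varphi\in H^\infty$, then $\Gamma_\varphi$ has rank at most $|Y|$, the function $\Pi_-\varphi$ is rational with all poles in $\mathbb D$, and
$$\|\Pi_-\varphi\|_\infty\le2|Y|\,\|\Gamma_\varphi\|.\tag{5}$$
For scalar symbols this is a standard estimate [2]. Every negative Fourier coefficient lies on one of two adjacent diagonals of the Hankel matrix, and the absolute sum along a diagonal is at most the trace norm. The matrix case follows by applying linear functionals of norm one.

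For symbols with $\Gamma_\varphi$ of finite rank, define
$$\Psi(\varphi)=\log\det(I+\Gamma_\varphi^*\Gamma_\varphi).$$

**Lemma 5.** *For scalar Schur functions $\theta$ and $\psi$,*
$$\Psi(\varphi)-\Psi(\theta\varphi)\ \ge\ \Psi(\psi\varphi)-\Psi(\theta\psi\varphi)\ \ge\ 0.$$

**Proof.** Let $T_\theta$ be multiplication by $\theta$ on $H^2$, and let $S_\theta g=\Pi_-(\theta g)$ on the range of $\Pi_-$. Both are contractions, and
$$\Gamma_{\theta\varphi}=\Gamma_\varphi T_\theta=S_\theta\Gamma_\varphi.\tag{6}$$
The second factorization shows that multiplication of the symbol by a Schur function decreases $\Gamma^*\Gamma$. This proves the right inequality.

For the left inequality, write $T=T_\theta$. It now suffices to show that
$$N\mapsto\log\det(I+N)-\log\det(I+T^*NT)$$
is nondecreasing on positive operators of finite rank. Its derivative in a direction $\Delta\ge0$ is
$$\operatorname{tr}\Delta\big[(I+N)^{-1}-T(I+T^*NT)^{-1}T^*\big].$$
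Since $T^*(I+N)T\le I+T^*NT$, the operator $(I+N)^{1/2}T(I+T^*NT)^{-1/2}$ is a contraction. So is its adjoint, which says that the bracket is positive semidefinite. $\square$

Submodularity of log-determinants of principal submatrices is classical; see [7]. The additional ingredient here is (6), which lets a scalar filter act on either side of a Hankel operator.

### 3.2. A family of outer functions

Let $\Phi_Q=\sum|f_i|^2$, where the $f_i$ form an $L^2(\mu)$-orthonormal basis of the scalar space $\mathcal V_Q$. Then $\Phi_Q>0$ on $\mathbb T$, $\int\Phi_Q\,d\mu=|Q|+1$, and
$$|F|^2\le\|F\|_\mu^2\,\Phi_Q\qquad(F\in\mathcal V_Q).\tag{7}$$

The following construction depends on a *base* multiset $Q$ and a nonempty multiset $X\subset\mathbb D$ of *observation points*. Put $H=r\log(2/\delta)$. Take the quantile tree of $\sum_{x\in X}\nu_x$ with the least height $h\ge2$ such that $2^h\ge4rhH|X|$.

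Form a labelled tree $\mathcal T$. Apart from a root $o$, its vertices are the tuples
$$\alpha=(I;k_1,\dots,k_j),$$
where $I$ is a nonleaf arc of level $j$ and $2r>k_1\ge\dots\ge k_j\ge1$ are powers of two. The parent of $\alpha$ is obtained by passing to the parent arc and deleting $k_j$; for $j=1$ it is $o$. There are $O(r4^h)$ vertices.

The vertex $\alpha$ has cost $k_j$ and carries the multiset $Q(\alpha)=4k_0k_j\{c_I\}$. The root has cost zero and carries $Q+r\{0\}$. Costs and multisets extend additively to sets of vertices. Write $Q[\alpha]$ for the multiset carried by the path from $o$ to $\alpha$.

For $S\subset\mathcal T$, let $V_S$ be the outer function with $V_S(0)>0$ and
$$|V_S|^2=4\sum_{\alpha\in S\cup\{o\}}\Phi_{Q[\alpha]}.$$
If $S$ is a subtree containing $o$, the Fejér–Riesz theorem gives
$$V_S\in\mathcal V_{Q(S)},\qquad\|V_S\|_\mu\le4|Q(S)|.\tag{8}$$

**Lemma 6.** *There is a subtree $T_*\ni o$ of cost at most $4rh^2$ with the following property. If $F\in\mathcal V_{Q+\mathcal A}$ and $\|F\|_\mu\le1$, then $\log^+|F/V_S|\le H$ on $\mathbb T$ for every $S$, and*
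$$\sum_{x\in X}\int\log^+|F/V_S|\,d\nu_x\le\tfrac12\qquad\text{for every }S\supset T_*.$$

**Proof.** The function $2^{-r}\pi_{\mathcal A}$ has modulus between $e^{-H}$ and $1$ on $\mathbb T$. Its product with $F$ lies in $\mathcal V_{Q[o]}$, so (7) gives the first assertion.

To define $T_*$, label each nonleaf arc having $n_I\ge1$ by the power of two in $[n_I,2n_I)$. These labels are nonincreasing along paths, and Lemma 3 bounds the cost.

Suppose no point is active at the leaf containing $\zeta$. Let $\alpha$ be the deepest vertex of $T_*$ whose arc contains $\zeta$. Lemmas 2 and 3 give $g$ with $|g|\le1$, $|g(\zeta)|\ge1/2$ and $gF\in\mathcal V_{Q[\alpha]}$. By (7), $|F(\zeta)|\le|V_S(\zeta)|$.

At most $2rh$ leaves remain. Their total contribution to the sum is at most $2rhH|X|2^{-h}\le1/2$. $\square$

Competing with the unknown subtree $T_*$ is a polymatroid Steiner problem. Greedy algorithms for group and polymatroid Steiner problems are given in [5] and [4]. We prove the real-valued version that we need. Write $f(S\mid U)=f(S\cup U)-f(U)$.

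**Lemma 7.** *Let $f$ be a nondecreasing submodular function on the subsets of $\mathcal T$, with values in $[0,b]$, and let $0<\xi<1$. With $O(|\mathcal T|)$ evaluations of $f$, one can find a subtree $S\ni o$ of cost $O(rh^4/\xi)$ such that $f(T_*\mid S)\le\xi b$.*

**Proof.** Assume $b>0$, write $c$ for cost, and set $\lambda=\xi b/(4rh^2(h+1)^2)$. For a vertex $\alpha$ of depth $j$ and a set $U$, define $\mathrm{Grow}(\alpha,U)$ as follows.

Start with $S=\{\alpha\}$. For each child $\alpha'$ in turn, add $\mathrm{Grow}(\alpha',U\cup S)$ to $S$. Return $S$ if $f(S\mid U)\ge(j+1)\lambda c(S)$, and return $\emptyset$ otherwise.

Summing the gains of the children shows that the tentative set satisfies
$$f(S\mid U)\ge(j+2)\lambda\big(c(S)-c(\alpha)\big).$$
If it is rejected, then $c(S)<(j+2)c(\alpha)$, and so
$$f(S\mid U)\le(h+1)^2\lambda c(\alpha).\tag{9}$$

We claim that the returned set $S'$ satisfies $f(T\mid U\cup S')\le(h+1)^2\lambda c(T)$ for every subtree $T$ rooted at $\alpha$. By induction and submodularity, the tentative set satisfies
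$$f(T\mid U\cup S)\le(h+1)^2\lambda\big(c(T)-c(\alpha)\big).$$
This proves the claim if $S$ is accepted. If $S$ is rejected, combine it with (9) and $f(T\mid U)\le f(S\mid U)+f(T\mid U\cup S)$.

The call $\mathrm{Grow}(o,\emptyset)$ accepts, because $c(o)=0$. Its output has cost at most $b/\lambda$, and the claim applies to $T_*$. $\square$

### 3.3. A stable approximant

**Proposition 8.** *One can compute a multiset $Q$ of size $\widetilde O(r)$ with $\mathcal E(Q)\le e^{C\ell}(\gamma_*+2^{-L})$.*

**Proof.** Take $R,Y,Q_1$ from Proposition 4. If $Y$ is empty, return $Q_1$. Otherwise use Section 3.2 with base $Q_1$ and observation points $Y$.

We run the construction below for each $\gamma=2^i$ with $-L\le i\le C\ell$, and keep the result with the smallest $\mathcal E$. It suffices to analyze a value satisfying
$$\kappa\|R-G_*\|\le\gamma\le e^{C\ell}(\gamma_*+2^{-L}),$$
and Proposition 4 shows that one exists. Put
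$$J(S)=\Psi\Big(\frac{R}{2\gamma\sqrt{|Y|}\,V_S}\Big).$$

*The function $-J$ is nondecreasing and submodular.* Let $S\subset S'$ and $\alpha\notin S'$. The functions $\psi=V_S/V_{S'}$ and $\theta=V_{S'}/V_{S'\cup\{\alpha\}}$ are Schur. Also $|V_S/V_{S\cup\{\alpha\}}|\le|\theta|$, so this outer quotient is $\theta$ times a Schur function. Both inequalities of Lemma 5 together give
$$J(S)-J(S\cup\{\alpha\})\ge J(S')-J(S'\cup\{\alpha\})\ge0.$$

*We have $J(S)\le1$ for $S\supset T_*$.* Lemma 6 applies to $F=B_Y(R-G_*)/\gamma$. Let $\theta$ now be outer with modulus $\min(1,|V_S|/|F|)$. Since $\theta G_*/V_S\in H^\infty$, we have $\|\Gamma_{\theta R/V_S}\|\le\gamma$.

The range of $\Gamma_{R/V_S}$ lies entrywise in $\bar B_YH^2\ominus H^2$. On this space, $S_\theta$ is a contraction with eigenvalues $\theta(y)$, $y\in Y$. By Lemma 6 its determinant has modulus at least $e^{-1/2}$, so its inverse has norm at most $2$. Now (6) gives $\|\Gamma_{R/V_S}\|\le2\gamma$, and hence $J(S)\le1$.

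By (7), $J(\{o\})=O(|Y|(L+\ell))$. Start from $S=\{o\}$. Apply Lemma 7 to $J(S)-J(S\cup\cdot)$, with $b=J(S)$ and $\xi=1/2$, and add its output to $S$. This costs $\widetilde O(r)$ and replaces $J$ by a value at most $1+J/2$. After $O(\ell)$ repetitions, $J(S)\le3$, and thus $\|\Gamma_{R/V_S}\|\le C\gamma\sqrt{|Y|}$.

The rational function $R-V_S\Pi_-(R/V_S)$ has no poles in $\overline{\mathbb D}$. Its other poles come from $R$ or $V_S$, so it lies in $\mathcal V_{Q(S)}$. By (5) and (8), its distance from $R$ is at most $C|Q(S)||Y|^{3/2}\gamma$. $\square$

## 4. Refinement of the pole set

Let $R_0$ be the current stable approximant. If $|t|\le1$ on $\mathbb T$, the identity
$$G-\big(R_0+t(G_*-R_0)\big)=t(G-G_*)+(1-t)(G-R_0)\tag{10}$$
gives an error close to $\gamma_*$, provided $t$ is close to $1$ on most of the residual energy. We shall choose $t$ so that $t(G_*-R_0)$ is almost stable and has known poles. Two lemmas prepare for this.

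Put $q(c,w)=1-|b_c(w)|^2$. A *disc about $w$* will mean the set $\{|b_w|\le1/2\}$. Fix a dyadic grid $\mathcal N\subset\mathbb D$ that is uniformly separated in the hyperbolic metric and whose discs cover $\mathbb D$. For $c\in\mathbb D$, measurable $E\subset\mathbb T$ and $0<\sigma<1$,
$$\sum_{w\in\mathcal N,\ q(c,w)\ge\sigma}q(c,w)\,\nu_w(E)\le C\log(2/\sigma)\,\nu_c(E).\tag{11}$$
Indeed, Möbius invariance reduces this to $c=0$ and an arbitrary uniformly separated set. On each annulus $2^{-j-1}<1-|w|\le2^{-j}$, separation bounds $\sum_w(1-|w|^2)^2/|\zeta-w|^2$ uniformly in $\zeta\in\mathbb T$.

**Lemma 9.** *Let $\rho$ be a probability measure on $\mathbb T$ with rational density, and let $0<\sigma\le1/4$. One can compute a list $\mathcal C$ of $O(\sigma^{-1}\log(1/\sigma))$ points of $\mathbb D$ with the following property. For each $w\in\mathbb D$ there is an explicit rational Schur function $s_w$, of degree $O(\log^2(1/\sigma))$, such that $s_w(w)=0$ and*
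$$\int|1-s_w|\,d\rho\le C\log^3(1/\sigma)\,\big(\beta(w)+\sigma\big),\qquad \beta(w):=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}q(c,w).$$

**Proof.** Take the quantile tree of $\rho$ of height $h=\lceil\log_2(1/\sigma)\rceil$. For each arc $I$ and each leaf endpoint $\zeta$ interior to $I$, let $c(I,\zeta)$ be the center that $I$ would have if it were cut at $\zeta$. These points, at most $h2^h$ in number, form $\mathcal C$.

Fix $w$. The arcs with $w\in D_I$ form a chain. Hence there are at most $h+1$ maximal arcs with $w\notin D_I$, and they cover $\mathbb T$ except for at most one leaf. Let $X_w$ be the set of their endpoints, and put $\Delta(\zeta)=\min_{x\in X_w}d_w(\zeta,x)$.

On one of these arcs $I$, let $\Delta_I(\zeta)$ be the $d_w$-distance to the nearer endpoint. Normalize so that $\zeta=-1$, the endpoints are $x=e^{\pm i\pi/3}$, and $c(I,\zeta)=0$. Then
$$d_w(-1,x)=\frac{\sqrt3\,(1-|w|^2)}{|1+w|\,|x-w|}.$$
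Here $|1+w|\ge1$ by (3), and $|x-w|\ge\sqrt3/2$ for at least one endpoint. Therefore $\Delta_I(\zeta)\le2q(c(I,\zeta),w)$.

The function $\Delta_I$ is unimodal and bounded by $2$. Its $\rho$-integral over $I$ is thus at most $2^{-h}(2+\sum_\zeta\Delta_I(\zeta))$, with the sum over interior leaf endpoints. Summing over the arcs gives
$$\int\Delta\,d\rho\le Ch\big(\beta(w)+\sigma\big).$$

Let $P$ be the average, over $x\in X_w$ and $0\le i\le h$, of the functions
$$\frac{b_w(x)+(1-2^{-i})b_w(z)}{b_w(x)-(1-2^{-i})b_w(z)}.$$
Each has positive real part and equals $1$ at $w$. Taking the nearest $x$, and $2^{-i}$ comparable to $\Delta(\zeta)+\sigma$, shows that
$$1/\operatorname{Re}P(\zeta)\le Ch^2\big(\Delta(\zeta)+\sigma\big).$$
The function $s_w=(P-1)/(P+1)$ satisfies $|1-s_w|\le2/\operatorname{Re}P$, and so has the stated properties. $\square$

The next lemma uses the $\bar\partial$ method familiar from the corona theorem [8, Chapter VIII].

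**Lemma 10.** *Let $B$ be a finite Blaschke product, and let $\varphi$ be scalar with $B\varphi$ Schur. Let $\theta,\psi,g$ be Schur functions with $|\theta\varphi-g|\le2\eta$ on $\mathbb T$. Suppose that $\Omega=\{|B|\le1/2\}$ is covered by $N$ discs, and that at each point of $\Omega$ either $|\theta|\ge e^{-6}$ or $|\psi|\le\eta$. Then $\|\Gamma_{\psi\varphi}\|\le CN\eta$.*

**Proof.** The maximum principle gives $|\varphi|\le1/|B|$ and $|\theta\varphi-g|\le2\eta/|B|$ in $\mathbb D$. Fix smooth functions $\chi$ and $\iota$ on $\mathbb C$, with $\chi(x)=1$ for $|x|\le1/4$, $\chi(x)=0$ for $|x|\ge1/2$, and $\iota(x)=1/x$ for $|x|\ge e^{-7}$. Then
$$U=\psi\big[(1-\chi(B))\varphi+\chi(B)\iota(\theta)g\big]$$
is smooth in $\mathbb D$ and equals $\psi\varphi$ outside $\Omega$. Moreover,
$$\bar\partial U=\psi\big[(\iota(\theta)g-\varphi)\,\bar\partial(\chi(B))+\chi(B)g\,\bar\partial(\iota(\theta))\big].$$
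The two derivatives on the right are $O(1/(1-|z|))$, and the first vanishes where $|B|<1/4$.

Where $|\theta|\ge e^{-6}$, the second term vanishes and the coefficient of the first is $O(\eta)$ on its support. Elsewhere in $\Omega$, we have $|\psi|\le\eta$. Thus $|\bar\partial U|\le C\eta/(1-|z|)$ on $\Omega$.

For a polynomial $f$, Stokes' theorem and the bound $|f(z)|\le\|f\|_{H^1}/(1-|z|^2)$ give
$$\Big|\oint_{\mathbb T}\psi\varphi f\,dz\Big|\le C\eta\|f\|_{H^1}\int_\Omega\frac{d\mathrm{Area}}{(1-|z|)^2}\le CN\eta\|f\|_{H^1}.$$
Taking $f$ to be a product of two polynomials bounds the Hankel form. $\square$

**Theorem 11.** *Given a multiset $Q$, put $\ell_Q=\ell+\log(1+|Q|)$. One can compute $Q'\supset Q$ with*
$$|Q'|\le|Q|+Cr\varepsilon^{-4}\ell_Q^{\,C},\qquad \mathcal E(Q')\le\gamma_*+\frac\varepsilon4\big(\mathcal E(Q)+\gamma_*\big).$$

**Proof.** We use the parameters
$$\Lambda=C_1\ell_Q,\qquad\eta=e^{-\Lambda},\qquad\xi=\varepsilon^2\Lambda^{-C_2},\qquad\sigma=(\xi/r)^2.$$
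The constant $C_2$ is chosen first. Then $C_1$ is taken large, in particular so that $\eta\le\sigma$. In this proof, $\widetilde O$ hides a factor $C\Lambda^C$ with $C$ independent of $C_1$ and $C_2$.

Assume $\mathcal E(Q)>0$, and let $R_0\in\mathcal V_Q$ attain it. Put
$$d\rho=\frac{|(G-R_0)\widehat W|^2}{\mathcal E(Q)^2}\,d\nu_0,\qquad \tau=\kappa\big(\mathcal E(Q)+\gamma_*\big),\qquad F=\frac{G_*-R_0}{\tau}.$$
Then $F\in\mathcal V_{Q+\mathcal A}$ and $\|F\|_\mu\le1$. Neither $\tau$ nor $F$ is used in the construction of $Q'$.

*Step 1: Construction.* Apply Lemma 9 to $\rho$, and set
$$\hat\rho=\frac12\Big(\rho+\frac1{|\mathcal C|}\sum_{c\in\mathcal C}\nu_c\Big).$$
Take the quantile tree of $\hat\rho$ of height $h=\lceil\log_2(r/\xi)\rceil$. With $k=\lceil64\log(2r/\eta)\rceil$, define
$$Y=k\sum_{I\text{ nonleaf}}2^h\hat\rho(I)\,\{c_I\},\qquad X=\{w\in\mathcal N:|B_Y(w)|\le4/5\}.$$
By the Schwarz–Pick lemma, the discs about the points of $X$ cover $\{|B_Y|\le1/2\}$.

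Each $w\in X$ satisfies $\sum_{y\in Y}q(y,w)\ge1-|B_Y(w)|^2\ge9/25$. Terms smaller than $1/(4|Y|)$ contribute at most $1/4$ to this sum. Summing the other terms over $w$ by (11) gives $|X|\le C|Y|\log(8|Y|)$. Hence $|X|$ and $|Y|$ are $\widetilde O(r/\xi)$, and $\sigma|X|=\widetilde O(\xi)$. Another use of (11) gives, for every measurable $E$,
$$\sum_{w\in X}\beta(w)\nu_w(E)=\widetilde O\big(\hat\rho(E)+\xi\big).\tag{12}$$
Writing $\beta(Z)=\sum_{w\in Z}\beta(w)$, we have in particular $\beta(X)=\widetilde O(1)$.

Now use Section 3.2 with base $Q+4Y$ and observation points $X$. Let $S_0=\{o\}$ and $N=\lceil1/\xi\rceil$. For $0\le j<N$, define
$$f_j(S)=\sum_{w\in X}\beta(w)\log\Big(1+\min\Big\{\log\Big|\frac{V_{S_j\cup S}(w)}{V_{S_j}(w)}\Big|,\ 3\Lambda+2H\Big\}\Big).$$
The function $S\mapsto\log|V_S(w)|=\int\log|V_S|\,d\nu_w$ is nondecreasing and submodular, because $|V_S|^2$ is additive in $S$. Composition with a nondecreasing concave function preserves both properties. So Lemma 7 applies to $f_j$, with $b=\widetilde O(1)$ and accuracy $\xi$. Add its output to $S_j$ to obtain $S_{j+1}$.

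Finally, obtain $Q'$ from $Q(S_N)$ by adding the points corresponding to the poles of $s_w^{\lceil2\Lambda\rceil}$, for every $w\in X$. Then $|Q'|-|Q|=\widetilde O(r/\xi^2)$, as required. It remains to bound $\mathcal E(Q')$.

*Step 2: Cancelling the poles of $G_*$.* In the quantile tree of $\hat\rho$, call $I$ *overloaded* if $n_I\ge2^h\hat\rho(I)$. Every leaf with an active point is overloaded. By Lemma 3, the union $E$ of the overloaded arcs satisfies
$$\hat\rho(E)\le2rh^22^{-h}=\widetilde O(\xi).$$
Let $Y_a$ consist of the centers of the arcs that are not overloaded and at which $a$ is active. Then $k\sum_aY_a\subset Y$. Lemmas 2 and 3 give a rational $v$ with
$$|v|\le1\text{ on }\mathbb T,\qquad |1-v|\le\eta\text{ off }E,\qquad B_YvF\in\mathcal V_{Q+4Y}.\tag{13}$$
By (12), the set $Z'=\{w\in X:\Lambda\nu_w(E)>1\}$ has $\beta(Z')=\widetilde O(\xi)$.

*Step 3: Choosing a good index.* Write $V_j=V_{S_j}$. For $w\in X$, put
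$$x_j(w)=\int\log^+|F/V_j|\,d\nu_w,\qquad y_j(w)=\log\Big|\frac{V_{j+1}(w)}{V_j(w)}\Big|.$$
The numbers $x_j(w)$ are nonincreasing in $j$, and Lemma 6 bounds them by $H$. We claim that for some $j<N$ the set
$$Z=\{w\in X: x_{j+1}>1,\ \ y_j+x_{j+1}-x_j<3\Lambda\}$$
has $\beta(Z)=\widetilde O(\xi)$.

For fixed $w$, the inequalities $x_j>2x_{j+1}>2$ hold for at most $\log_2H$ indices. By averaging, we can fix $j$ so that the points satisfying them have total weight $\widetilde O(\xi)$.

Every other $w\in Z$ satisfies $y_j<3\Lambda+x_{j+1}$, and hence $1+y_j\le(3\Lambda+2)x_{j+1}$. By Lemma 6, adding $T_*$ to $S_{j+1}$ raises $\log|V(w)|$ by at least $x_{j+1}-1/2\ge x_{j+1}/2$. Also $y_j+x_{j+1}/2$ is below the cutoff $3\Lambda+2H$. The term of $f_j$ indexed by $w$ therefore increases by at least
$$\beta(w)\log\Big(1+\frac1{6\Lambda+4}\Big).$$
Lemma 7 bounds the total increase by $\widetilde O(\xi)$. This proves the claim.

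Now put
$$u=\prod_{w\in Z\cup Z'}s_w^{\lceil2\Lambda\rceil}.$$
By the Schwarz lemma, $|u|\le\eta$ on the disc about each point of $Z\cup Z'$. Lemma 9 and (13) give $\int|1-uv|\,d\rho=\widetilde O(\xi)$. Since $|1-uv|\le2$, we can fix $C_2$ so that
$$\|(1-uv)(G-R_0)\|\le\frac\varepsilon8\,\mathcal E(Q).\tag{14}$$

*Step 4: The function $uvF$ is almost stable.* Let $\theta_i$ be outer with modulus $\min(1,|V_i|/|F|)$. Let $\theta_E$ be outer with modulus $\eta$ on $E$ and $1$ elsewhere. Define
$$\varphi=\frac{\theta_j}{\theta_{j+1}}\,\frac{vF}{V_j},\qquad\theta=\theta_{j+1}\theta_E,\qquad\psi=u\,\frac{V_j/\theta_j}{V_{j+1}/\theta_{j+1}},\qquad g=\theta_E\theta_j\frac F{V_j}.$$
Then $\psi\varphi=uvF/V_{j+1}$. We check the hypotheses of Lemma 10 with $B=B_Y$.

- By (7) and (13), $|vF|\le|V_j|$. Also $|\theta_j|\le|\theta_{j+1}|$. So $B_Y\varphi$ is Schur.
- The functions $\theta$ and $g$ are Schur. So is $\psi$, since $|V_i/\theta_i|=\max(|V_i|,|F|)$ increases with $i$.
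- We have $\theta\varphi-g=(v-1)g$, which has modulus at most $2\eta$ on $\mathbb T$ by (13).
- On the discs about $Z\cup Z'$, we have $|\psi|\le|u|\le\eta$.
- Let $w\in X\setminus(Z\cup Z')$. If $x_{j+1}(w)\le1$, then $|\theta(w)|\ge e^{-2}$. Otherwise the outer function $\psi/u$ has modulus $e^{-(y_j+x_{j+1}-x_j)}\le e^{-3\Lambda}$ at $w$. Harnack's inequality gives, respectively, $|\theta|\ge e^{-6}$ or $|\psi|\le\eta$ on the disc about $w$.

Apply Lemma 10 and (5) after composing $\varphi$ and $g$ with an arbitrary linear functional of norm one. Together with (8), this shows that
$$K=V_{j+1}\Pi_-(uvF/V_{j+1})\quad\text{satisfies}\quad\|K\|\le C|Q'||Y||X|\,e^{-\Lambda}.$$
The product $|Q'||Y||X|$ is at most $e^{C\ell_Q}$ times a fixed power of $\Lambda$. For $C_1$ large, we therefore have $\|K\|\le\varepsilon/(8\kappa)$.

The rational function $uvF-K$ has no poles in $\overline{\mathbb D}$. Its other poles come from $u$, $vF$ and $V_{j+1}$, so it lies in $\mathcal V_{Q'}$. Apply (10), with $t=uv$, to the model $R_0+\tau(uvF-K)$. By (14),
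$$\mathcal E(Q')\le\gamma_*+\frac\varepsilon8\mathcal E(Q)+\frac\varepsilon8\big(\mathcal E(Q)+\gamma_*\big).\qquad\square$$

The complete method is as follows.

> **Algorithm: Weighted reduction by pole covering**
>
> *Input:* $G$, $W$, $\kappa$, $r$, $\varepsilon$, $L$.
>
> 1. Compute the possibly unstable approximant of Proposition 4.
> 2. Compute the multiset $Q$ of Proposition 8.
> 3. Repeat $\lceil C\ell\rceil$ times: replace $Q$ by the multiset $Q'$ of Theorem 11.
> 4. Return the weighted orthogonal projection $\widetilde G$ of $G$ onto $\mathcal V_{Q+\overline Q}$.

**Proof of Theorem 1.** After $t$ refinements,
$$\mathcal E(Q)\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\,\gamma_*+4^{-t}e^{C\ell}(\gamma_*+2^{-L}).$$
The first coefficient is at most $1+2\varepsilon/3$. For $t=O(\ell)$ we obtain $\mathcal E(Q)\le(1+\varepsilon)\gamma_*+2^{-L}/3$, and (2) gives the error bound.

The increments in Theorem 11 depend only polylogarithmically on $|Q|$. Induction over the $O(\ell)$ refinements therefore gives $\ell_Q=O(\ell)$ and $|Q|=\widetilde O(r/\varepsilon^4)$. A proper $p\times m$ function with a common denominator of degree $d$ has order at most $\min(m,p)d$, which gives the order bound.

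The projection is stable. It is real, because it is unique and the problem is invariant under conjugation. For each pole $\lambda$ of $\widetilde G$, the approximation space contains all constant matrices divided by $s-\bar\lambda$. Weighted orthogonality of the error to these functions means that $\mathfrak F[G-\widetilde G](-\lambda)=0$, as in [3, Section 2]. The operation count is verified next. $\square$

**Computational complexity.** Every tree, list and multiset above has size polynomial in $r,L,1/\varepsilon$ and $\log\kappa$. The same holds for the length of every loop. The set $X$ is found by testing, for each $y\in Y$, the $O(|Y|)$ grid points with $q(y,w)\ge1/(4|Y|)$.

Projections, errors and the functions $\Phi_Q$ come from Gram matrices of rational functions. The points $\zeta_Q$ and the spectral factors $V_S$ require polynomial roots. For sets $S$ that are not subtrees, $V_S$ still lies in $\mathcal V_{Q(\mathcal T)}$, so its degree is polynomial. Each value of $\Psi$ is obtained from the two Gramians of a rational function. The objects $T_*$, $u$, $v$ and $\theta$ occur only in the analysis.

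## 5. Conclusions

For any weight with finite $\kappa$, the best stable order-$r$ error can be matched within $1+\varepsilon$, up to an additive tolerance $2^{-L}M$, using a number of states nearly linear in $r$. For single-input systems and for scalar weights, the order bound is the same for every shaping filter. The computed error also certifies the global lower bound
$$e_r\ge\frac{\|(G-\widetilde G)W\|_{\mathcal H_2}-2^{-L}M}{1+\varepsilon}.$$

The result is a complexity bound. We have not optimized the constants or logarithmic exponents, analyzed rounding errors, or run numerical experiments. The output satisfies the value interpolation conditions of [3], but the derivative conditions are not asserted. It remains open whether the logarithmic factors can be removed, and whether a nearly linear bound independent of $\kappa$ holds for general matrix weights.
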